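\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[round]{natbib}

\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\Pro{\mathbb{P}}
\DeclareMathOperator\FDR{FDR}
\DeclareMathOperator\Pwr{Power}
\DeclareMathOperator\Rep{Rep}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\I{\mathbb{I}}
\def\sS{\mathsf{S}}
\def\sJ{\mathsf{J}}
\def\sB{\mathsf{B}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{con}{Condition}
\newtheorem{prop}{Proposition}
\newtheorem{proc}{Procedure}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\title{\textbf{The Exact Limit of Reproducible Network Exploration}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two analysts apply the same edge selection rule to independent binary time series from the same network. We ask how much overlap between their outputs can be guaranteed, and give an exact answer. Overlap is measured by the product of the two proportions of discoveries that the other analyst confirms. With $n$ potential edges, no rule that reports the edges always observed and omits those never observed can guarantee an expected overlap above $1/\{2+1/3+1/5+\dots+1/(2n-1)\}\sim2/\log n$, at any sample size. This value is attained in large samples, under arbitrary dependence among edges and with false discovery rate (FDR) control, by running the Benjamini--Yekutieli procedure at a privately randomized null threshold. With a fixed threshold, the overlap can be as low as $n^{-1+o(1)}$. The limit $2/\log n$ is also sharp for the Jaccard index. To exceed it, the analysts must share random bits, and we determine how many to within two bits.
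\end{abstract}
\textbf{Keywords.} Reproducibility, Multiple test, False discovery rate control, Minimax overlap, Fixed point.

\section{Introduction}

A finding obtained by exploring data is useful to other researchers to the extent that they would find it again. When the finding is a network, the natural check is to collect new data, repeat the analysis, and compare the two networks. If they have little in common, a theory built on one of them may not survive the other.

\citet{TU24} study the discovery of a network from $n$ binary time series of length $T$. An edge is a target if its conditional probability of appearing can exceed a sparsity parameter $\pi$. They construct $p$-variables for the procedures of \citet{BH95}, \citet{BY01} and \citet{WR22}, called the BH, BY and e-BH. They prove that the last two control the \textit{false discovery rate} (FDR) under arbitrary dependence and have power tending to one, and they regard these two properties as securing reproducibility. Both properties, however, compare one output with the truth. In this article, we compare two outputs with each other: \textit{what is the largest overlap between two independently discovered networks that any method can guarantee?}

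The difficulty comes from weak edges, whose probabilities exceed $\pi$ by an unspecified margin. Reporting them is no error, and neither is missing them, so two correct analyses may disagree. One might expect a longer record or a more careful rule to remove the disagreement. We show that neither does. Suppose that the network has at least $r$ strong edges and at most $s$ true edges. For a natural overlap index, the best guarantee is exactly
\begin{align}\label{eq:main}
\frac{1}{1+\Omega(r,s)},\qquad\text{where}\quad\Omega(r,s)=\sum_{i=r+1}^{s}\frac{1}{2i-1}.
\end{align}
This is about $2/\{2+\log(s/r)\}$ for large $r$, and about $2/\log n$ when nothing is known. The upper bound holds for every $T$, even with independent edges. It assumes only that an edge seen at every time is reported and an edge never seen is not. A second version assumes only FDR control and power.

The method attaining \eqref{eq:main} is a small change to the BY: each analyst draws the sparsity parameter at random. The draws are not shared. It may be surprising that independent noise improves agreement, but it raises the worst-case overlap from at most $n^{-1+o(1)}$ to about $2/\log n$. If the analysts can also share random bits, then $\log_2\log n+O(1)$ bits are necessary and sufficient for any fixed overlap in $(0,1)$.

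We now describe the closest work. Low overlap between discovery lists is a familiar problem in genomics \citep{EZD06}. Replicability analysis \citep{BoHe13} has a different aim, namely testing which effects are present in both of two studies. \citet{ILPS22} ask for \textit{identical} outputs under shared randomness, and the device of a random threshold comes from them; see \citet{HIKLY24} for the case of many Bernoulli means. Without shared randomness, \citet{CMY23} and \citet{DPVV23} found topological obstructions to identical outputs. For estimating $n$ Bernoulli means, a list of $n+1$ possible outputs is necessary and sufficient, and about $\log_2n$ shared bits suffice \citep{DPVV23}; \citet{CBPV26} study the sample size this requires. \citet{HIY25} allow the outputs to differ on a fraction of the domain, and use the Poincar\'e--Miranda theorem to show that some shared randomness is still needed. Our use of a fixed point follows these papers. Their results do not determine the attainable overlap relative to the size of the output, which is the relevant scale for a sparse network. To our knowledge, the value \eqref{eq:main}, its logarithmic order, and the count of $\log_2\log n$ bits are new.

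Section \ref{sec:prelim} sets up the model and the overlap indices. Section \ref{sec:method} presents the method, and Section \ref{sec:theory} states the results. Section \ref{sec:num} evaluates the bounds, and Section \ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Section \ref{sec:net} recalls the testing problem, and Section \ref{sec:overlap} defines reproducibility. We write $[n]=\{1,\dots,n\}$ and $h_n=\sum_{k=1}^n1/k$, with $[0]=\emptyset$ and $h_0=0$.

\subsection{Networks with weak edges}\label{sec:net}

The data are $X=(X_{it})\in\{0,1\}^{n\times T}$, where $X_{it}=1$ if edge $i$ appears at time $t$. Let $\bar X_i=\sum_tX_{it}/T$, and let $\xi_{it}$ be the conditional mean of $X_{it}$ given all observations before time $t$. Following \citet{TU24}, the null edges are
\begin{align*}
\cH_0(\pi)=\Big\{i\in[n]:\max_{t\in[T]}\xi_{it}\le\pi\text{ a.s.}\Big\}.
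\end{align*}
A reported network $R\subseteq[n]$ has $\FDR=\E[|R\cap\cH_0(\pi)|/(|R|\vee1)]$.

For reproducibility, our main model has i.i.d.\ vectors $(X_{1t},\dots,X_{nt})$, $t\in[T]$, with arbitrary dependence among edges. Then $\xi_{it}$ is a constant $p_i$. Fix $0<\pi<\pi_1<1$. We call edge $i$ \textit{true} if $p_i>\pi$, \textit{strong} if $p_i\ge\pi_1$, and \textit{weak} if it is true but not strong. By $\Pwr$ we mean the expected proportion of strong edges that are reported, taken to be one if there are none.

For $0\le r<s\le n$, let $\cM(r,s)$ be the class of these models with at least $r$ strong edges and at most $s$ true edges. Thus $\cM(0,n)$ contains all of them. A model is called \textit{independent} if the edges are also mutually independent.

\subsection{Overlap between replications}\label{sec:overlap}

A \textit{procedure} is a rule $R=R(X,U,\sigma)$. Here $U$ is any private randomization, $\sigma$ is a \textit{seed} uniformly distributed on $[m]$, and $X,U,\sigma$ are independent. A \textit{replication} is $R'=R(X',U',\sigma)$, where $(X',U')$ is a fresh independent copy of $(X,U)$. Our main interest is in $m=1$, where the analysts share nothing but the rule. This case includes the BH, BY and e-BH.

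For nonempty $A,B\subseteq[n]$, define
\begin{align*}
\sS(A,B)=\frac{|A\cap B|^2}{|A||B|},\qquad
\sJ(A,B)=\frac{|A\cap B|}{|A\cup B|},\qquad
\sB(A,B)=\frac{|A\cap B|}{|A|\vee|B|}.
\end{align*}
These are the Sorgenfrei, Jaccard and Braun-Blanquet indices. Each is set to one if both sets are empty, and to zero if exactly one is. If one edge is drawn at random from each network, $\sS$ is the probability that both are found in the other network. Since $|A\cap B||A\cup B|\le|A||B|$, we have $\sS\le\sJ\le\sB$, with equality for nested sets. We put
\begin{align*}
\Rep=\E[\sS(R,R')],\qquad\Rep^+=\E[\sB(R,R')].
\end{align*}
A lower bound on $\Rep$ or an upper bound on $\Rep^+$ applies to all three indices.

\begin{ex}[One edge]\normalfont
Let $n=m=1$. The probability that the edge is reported is continuous in $p_1$. If it moves from zero to one, it equals $1/2$ somewhere, and there $\Rep=1/2$. This is \eqref{eq:main} with $(r,s)=(0,1)$. For two and three edges, \eqref{eq:main} gives $3/7$ and $15/38$.
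\end{ex}

\section{Methodology}\label{sec:method}

\subsection{The BY procedure}

For a sparsity parameter $c\in(0,1)$, the binomial $p$-variable of edge $i$ is
\begin{align*}
P_i(c)=\sum_{k=T\bar X_i}^T\binom Tkc^k(1-c)^{T-k}.
\end{align*}
The BH at level $\alpha\in(0,1)$ finds the largest $K\ge0$ such that at least $K$ of these variables are at most $\alpha K/n$, and reports the corresponding edges. The BY is the BH at level $\alpha/h_n$. Denote its output by $R_c$.

\subsection{Randomizing the sparsity parameter}

\begin{proc}\normalfont\label{proc:main}
Divide $[\pi,(\pi+\pi_1)/2]$ into $m$ intervals of equal length.
\begin{enumerate}[label=Step \arabic*.,leftmargin=*]
\item Draw $c$ uniformly from the $\sigma$th interval, using private randomization.
\item Report $R=R_c$.
\end{enumerate}
\end{proc}

A fixed threshold fails when many edges lie just below it. Sampling noise then lifts a few of them over the threshold, and it lifts different ones in each replication. A random threshold seldom falls in such a position, so the two outputs are nearly nested. Their overlap is then close to the ratio of their sizes. There are only about $\log n$ orders of magnitude for a size, so the two sizes are comparable with probability at least of order $1/\log n$.

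\subsection{Comparison}

Table \ref{tab:comp} summarizes the results of the next section for the class $\cM(0,n)$ and large $T$.

\begin{table}[h]\centering
\caption{Worst-case reproducibility, with $\Omega=\Omega(0,n)\sim(\log n)/2$}\label{tab:comp}
\begin{tabular}{l|cc}
\hline
 & shared seed & worst-case $\Rep$\\
\hline
BH or BY at fixed $\pi$ & -- & at most $n^{-1+o(1)}$\\
e-BH at fixed $\pi$ & -- & at most $1/(1+\Omega)$\\
Procedure \ref{proc:main}, $m=1$ & -- & $1/(1+\Omega)$, optimal\\
Procedure \ref{proc:main}, $m\ge2$ & $\checkmark$ & at least $m/(m+\Omega)$\\
\hline
\end{tabular}
\end{table}

\section{Statistical Theory}\label{sec:theory}

Section \ref{sec:limit} bounds the reproducibility of general procedures. Section \ref{sec:guarantee} gives the guarantees of Procedure \ref{proc:main}, and Section \ref{sec:opt} combines the two. We abbreviate $\Omega=\Omega(r,s)$.

\subsection{Theory for the limit of reproducibility}\label{sec:limit}

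\begin{con}\label{con:unan}
The output contains every edge with $\bar X_i=1$ and no edge with $\bar X_i=0$.
\end{con}

The BH, the BY and Procedure \ref{proc:main} satisfy this condition once $\pi_1^T\le\alpha/(nh_n)$. The e-BH with the plug-in bets of \citet{TU24}, capped at $\bar\lambda$, satisfies it once $\{1+(1-\pi)\bar\lambda\}^{T-1}\ge n/\alpha$.

\begin{thm}\label{thm:limit}
For any $n$, $T$, $m$ and $0\le r<s\le n$, every procedure satisfying Condition \ref{con:unan} has
\begin{align*}
\inf_{\cM(r,s)}\Rep\le\min\left\{\frac{m}{1+\Omega},\ \frac{4m}{4m+\Omega}\right\},\qquad
\inf_{\cM(r,s)}\Rep^+\le\frac{2m}{1+h_s-h_r}.
\end{align*}
The same bounds hold when the infima are restricted to independent models.
\end{thm}

The unfavorable model depends on the procedure and on $T$. The theorem is therefore compatible with the power results of \citet{TU24}, in which each true edge stays a fixed distance above $\pi$ as $T$ grows. It says that no sample size yields a better guarantee unless the weak edges are restricted.

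Condition \ref{con:unan} can be replaced by the usual error requirements.

\begin{thm}\label{thm:fdrlimit}
Let $m=1$. Suppose that a procedure has $\FDR\le\alpha$ and $\Pwr\ge1-\beta$ in every independent model. Then there is an independent model with all $p_i\in[\pi,\pi_1]$ in which
\begin{align*}
\Rep\le\alpha^2+\beta^2+\frac4{h_n},\qquad\Rep^+\le\alpha+\beta^2+\frac2{h_n}.
\end{align*}
\end{thm}

\begin{rem}\normalfont
For $\alpha+\beta<1$, the term $\alpha^2+\beta^2$ cannot be reduced. A procedure may report all edges with probability just below $\alpha$, report none with probability just below $\beta$, and otherwise run Procedure \ref{proc:main} at a very small level. For large $T$, it meets both requirements. Thus, as $n$ grows, the only overlap that can be guaranteed is that obtained by ignoring the data.
\end{rem}

The usual procedures fall far short of the limit in Theorem \ref{thm:limit}.

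\begin{prop}\label{prop:bh}
Fix $\alpha,\gamma\in(0,1)$, and consider the BH or the BY with $\{P_i(\pi)\}$. For all large $n$ and all $T\ge T_0(n)$, there is an independent model in which $\FDR=0$ and $\Rep^+\le n^{-\gamma}$.
\end{prop}

\subsection{Theory for the FDR, power and overlap guarantees}\label{sec:guarantee}

\begin{thm}\label{thm:fdr}
For any $n$, $T$, $m$ and any law of $X$, Procedure \ref{proc:main} has $\FDR\le\alpha$.
\end{thm}

For the overlap, the two data sets must resemble each other. Concentration of each sample mean is enough.

\begin{con}\label{con:conc}
There are constants $p_1,\dots,p_n$ and $v\ge1$ such that $\Pro(\bar X_i-p_i\ge x)$ and $\Pro(\bar X_i-p_i\le-x)$ are at most $\exp(-2Tx^2/v)$ for all $i\in[n]$ and $x>0$.
\end{con}

Every model in $\cM(0,n)$ satisfies Condition \ref{con:conc} with $v=1$ by the inequality of \citet{Hoe63}. Larger values of $v$ allow serial dependence, in which case strong edges are defined through these $p_i$. Nothing is assumed about the dependence among edges.

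\begin{thm}\label{thm:attain}
Let $n\ge2$. Suppose that Condition \ref{con:conc} holds, with $p_i\ge\pi_1$ for at least $r$ edges and $p_i>\pi$ for at most $s$ edges. Put
\begin{align*}
b=\sqrt{\frac{v\log(nh_n/\alpha)}{T}},\qquad
\delta=\min\left\{1,\ \frac{13\,b\,(1+\log n)}{\pi_1-\pi}\right\}.
\end{align*}
Then Procedure \ref{proc:main} satisfies
\begin{align*}
\Pwr\ge1-\exp\left(1-\frac{\pi_1-\pi}{2b}\right),\qquad
\Rep\ge\frac{m}{m+\Omega}\left(1-\delta\log\frac e\delta\right)^2.
\end{align*}
\end{thm}

\subsection{Theory for the optimality}\label{sec:opt}

Fix $\alpha,\beta\in(0,1)$. Consider the procedures with $m=1$ that satisfy Condition \ref{con:unan}, have $\FDR\le\alpha$ under every law, and have $\Pwr\ge1-\beta$ on $\cM(0,n)$. Let $V_\sS$ be the supremum of $\inf_{\cM(r,s)}\E[\sS(R,R')]$ over these procedures. Define $V_\sJ$ and $V_\sB$ in the same way.

\begin{thm}\label{thm:minimax}
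Suppose that $T/(\log n)^3\to\infty$, where $n\ge2$ and $(r,s)$ may be fixed or vary with $T$. Then
\begin{align*}
V_\sS=\frac{1-o(1)}{1+\Omega(r,s)}.
\end{align*}
If also $s/(r\vee1)\to\infty$, then $V_\sS\sim V_\sJ\sim V_\sB\sim2/\log\{s/(r\vee1)\}$. Procedure \ref{proc:main} attains these values.
\end{thm}

Theorems \ref{thm:limit} and \ref{thm:attain} also determine the length of a shared seed. Under Condition \ref{con:unan}, a guarantee $\Rep\ge\rho$ requires $m\ge\Omega\rho/\{4(1-\rho)\}$. For large $T$, any $m>\Omega\rho/(1-\rho)$ provides it. These two bounds on $\log_2m$ differ by two bits. On $\cM(0,n)$, both equal $\log_2\log n+O(1)$ for fixed $\rho\in(0,1)$.

\section{Numerical Illustration}\label{sec:num}

Table \ref{tab:num} evaluates the formulas; it involves no simulation. The values $300$ and $1899^2$ are the numbers of potential edges in the simulations and in the message data of \citet{TU24}. At the latter size, their procedures cannot guarantee an expected Jaccard index above $0.12$, however many days are recorded. Seven shared bits raise the large-sample guarantee above $0.93$.

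The upper bounds apply at every $T$. The lower bounds are large-sample limits, and Theorem \ref{thm:attain} is not informative at the length $T=195$ of the message data.

\begin{table}[h]\centering
\caption{Values of the bounds}\label{tab:num}
\begin{tabular}{l|cccc}
\hline
$(r,s)$ & $\Omega$ & limit of $V_\sS$ & upper bound on $V_\sJ$ & guarantee with $m=128$\\
\hline
$(30,150)$ & 0.805 & 0.554 & 0.770 & 0.994\\
$(100,10^4)$ & 2.303 & 0.303 & 0.357 & 0.982\\
$(0,300)$ & 3.834 & 0.207 & 0.275 & 0.971\\
$(0,1899^2)$ & 8.531 & 0.105 & 0.120 & 0.938\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

FDR control and high power do not make a discovered network reproducible. The overlap that can be guaranteed is governed by the logarithm of the ratio of true edges to strong edges, and its exact value is \eqref{eq:main}. Drawing the sparsity parameter at random attains this value while keeping FDR control under arbitrary dependence. Publishing a few bits of the draw makes a high overlap possible in large samples.

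Three questions remain open. (i) For the Jaccard index we have the sharp leading constant, but we do not know whether \eqref{eq:main} is exact for every $(r,s)$. (ii) The bounds on the number of seed values differ by a factor of four. (iii) We have not shown that the sample size in Theorem \ref{thm:minimax} is the smallest possible.

\appendix
\section{Appendix: Proofs of the Theoretical Results}

Except in the definitions of $\sS$, $\sJ$ and $\sB$, we use $0/0=0$. For a random set $R$, write
\begin{align*}
x_i=\E\left[\frac{\I\{i\in R\}}{|R|}\right],\quad i\in[n],\qquad\text{so that}\quad\sum_{i=1}^nx_i=\Pro(R\ne\emptyset).
\end{align*}

\subsection{Proof of Theorem \ref{thm:limit}}

\begin{proof}
We first construct the models. Let $\eta,t_{r+1},\dots,t_s$ be positive numbers such that
\begin{align}\label{eq:targets}
\eta+\sum_{i=r+1}^st_i\ge1,\qquad rt_i\le\eta\quad(r<i\le s).
\end{align}
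Consider independent models with $p_i=1$ for $i\le r$ and $p_i=0$ for $i>s$. They belong to $\cM(r,s)$, and Condition \ref{con:unan} gives $[r]\subseteq R\subseteq[s]$ a.s. Put $x_0=1-\sum_{i>r}x_i$. If $r=0$, then $x_0=\Pro(R=\emptyset)$. If $r\ge1$, then $x_1=\dots=x_r=\E[1/|R|]=x_0/r$.

Choose $p_{r+1},\dots,p_s\in[0,1]$ by Lemma \ref{lem:fix} below. We claim that
\begin{align}\label{eq:fixed}
x_i\le t_i\quad(r<i\le s),\qquad x_0\le\eta.
\end{align}
Indeed, $x_i>t_i$ would force $p_i=0$ and hence $x_i=0$, a contradiction. If $x_i=t_i$ for all $r<i\le s$, then $x_0\le\eta$ by \eqref{eq:targets}. Otherwise $x_i<t_i$ for some such $i$, so $p_i=1$ and $i\in R$ a.s. In that case $x_0=rx_i\le\eta$. This proves \eqref{eq:fixed}.

Now let $m=1$, so that $R$ and $R'$ are i.i.d. A sum of $k$ distinct positive odd integers is at least $k^2$. Hence $|R\cap R'|^2\le\sum_{i\in R\cap R'}(2i-1)$, and
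\begin{align}\label{eq:odd}
\Rep\le\Pro(R=\emptyset)^2+\sum_{i=1}^s(2i-1)x_i^2=x_0^2+\sum_{i=r+1}^s(2i-1)x_i^2.
\end{align}
Take $\eta=1/(1+\Omega)$ and $t_i=\eta/(2i-1)$, which satisfy \eqref{eq:targets}. By \eqref{eq:fixed} and \eqref{eq:odd},
\begin{align*}
\Rep\le\eta\Big(x_0+\sum_{i=r+1}^sx_i\Big)=\frac1{1+\Omega}.
\end{align*}
For the other index, take $\eta=1/(1+h_s-h_r)$ and $t_i=\eta/i$. Then \eqref{eq:fixed} gives $x_i\le\eta/i$ for all $i\in[n]$ and $\Pro(R=\emptyset)\le\eta$. Lemma \ref{lem:max} below yields
\begin{align*}
\Rep^+\le\Pro(R=\emptyset)^2+2\eta\Pro(R\ne\emptyset)\le2\eta.
\end{align*}

For general $m$, apply these two bounds to the procedure that draws its seed privately. The two private seeds agree with probability $1/m$, and the indices are nonnegative. Sharing the seed therefore multiplies $\Rep$ and $\Rep^+$ by at most $m$.

It remains to prove the bound $4m/(4m+\Omega)$. If $\Omega>2m$, it follows from the bound $m/(1+\Omega)$. If $\Omega\le2m$, take
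\begin{align*}
t_i=\frac1{2m(2i-1)},\qquad\eta=\max\left\{1-\frac\Omega{2m},\ \frac14\right\},
\end{align*}
which satisfy \eqref{eq:targets}. Let $x_i^{(j)}$ denote $x_i$ computed conditionally on $\sigma=j$. For $r<i\le s$, we have $(2i-1)x_i^{(j)}\le(2i-1)mx_i\le1/2$. Since \eqref{eq:odd} holds conditionally on the seed,
\begin{align*}
\E[\sS(R,R')\mid\sigma=j]\le\big(x_0^{(j)}\big)^2+\frac{1-x_0^{(j)}}2\le\frac{1+x_0^{(j)}}2.
\end{align*}
Averaging over $j$ gives $\Rep\le(1+\eta)/2=\max\{1-\Omega/(4m),5/8\}$. For $\Omega\le2m$, both terms are at most $4m/(4m+\Omega)$.
\end{proof}

\begin{lem}\label{lem:fix}
Fix a procedure, a set $G\subseteq[n]$, numbers $(t_i)_{i\in G}$, probabilities $(p_i)_{i\notin G}$, and an interval $[a_0,a_1]\subseteq[0,1]$. There are $p_i\in[a_0,a_1]$, $i\in G$, such that in the resulting independent model, for every $i\in G$,
\begin{align*}
x_i>t_i\ \Longrightarrow\ p_i=a_0,\qquad x_i<t_i\ \Longrightarrow\ p_i=a_1.
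\end{align*}
\end{lem}

\begin{proof}
The data take finitely many values, so each $x_i$ is a polynomial in $p$. Map each coordinate $p_i$, $i\in G$, to the point of $[a_0,a_1]$ nearest to $p_i+t_i-x_i(p)$. This is a continuous map of a cube into itself. By Brouwer's theorem it has a fixed point, and every fixed point has the stated property.
\end{proof}

\begin{lem}\label{lem:max}
Let $R,R'$ be i.i.d.\ random subsets of $[n]$. If $x_i\le\kappa/i$ for all $i\in G\subseteq[n]$, then
\begin{align*}
\E\left[\frac{|R\cap R'\cap G|}{|R|\vee|R'|}\right]\le2\kappa\Pro(R\ne\emptyset).
\end{align*}
\end{lem}

\begin{proof}
For positive integers $a,a'$, we have $1/(a\vee a')=\sum_{k\ge1}\I\{a\ge k\}\I\{a'\ge k\}/(aa')$. Thus the expectation equals $\sum_{k\ge1}\sum_{i\in G}x_{ik}^2$, where
\begin{align*}
x_{ik}=\E\left[\frac{\I\{i\in R,\ |R|\ge k\}}{|R|}\right]\le\min\left\{\frac\kappa i,\ y_k\right\},\qquad
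y_k=\E\left[\frac{\I\{|R|\ge k\}}{|R|}\right].
\end{align*}
For each $k$, the inner sum is at most $\int_0^\infty\min\{\kappa/u,y_k\}^2\,du=2\kappa y_k$. Finally, $\sum_ky_k=\Pro(R\ne\emptyset)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fdrlimit}}

\begin{proof}
Apply Lemma \ref{lem:fix} to all edges, with the interval $[\pi,\pi_1]$ and $t_i=1/(ih_n)$. If some $p_i$ equals $\pi_1$, the power requirement gives $\Pro(R=\emptyset)\le\beta$. Otherwise $x_i\ge t_i$ for all $i$, and $\Pro(R=\emptyset)=0$ because $\sum_it_i=1$.

Let $I_0$ and $I_1$ be the numbers of null and true edges in $R\cap R'$. Every true edge has $x_i\le t_i$, so Lemma \ref{lem:max} gives $\E[I_1/(|R|\vee|R'|)]\le2/h_n$. Let $F$ and $F'$ be the false discovery proportions of $R$ and $R'$. They are independent, with means at most $\alpha$. Since $I_0/(|R|\vee|R'|)\le F$, the bound on $\Rep^+$ follows. The bound on $\Rep$ follows from
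\begin{align*}
\frac{(I_0+I_1)^2}{|R||R'|}\le\frac{I_0^2+2I_1(I_0+I_1)}{|R||R'|}\le FF'+\frac{2I_1}{|R|\vee|R'|}.
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:fdr}}

\begin{proof}
Theorem 4 of \citet{TU24} shows that, for fixed $c$ and any law of $X$, the expected proportion of $R_c$ that lies in $\cH_0(c)$ is at most $\alpha$. Here $c$ is independent of $X$, and $c\ge\pi$ implies $\cH_0(\pi)\subseteq\cH_0(c)$. Conditioning on $c$ gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:attain}}

\begin{proof}
Relabel the edges so that $p_1\ge\dots\ge p_n$. Then $\{i:p_i>c\}=[k(c)]$ for a nonincreasing function $k$. Write $d_\sJ=1-\sJ$. We first show that $R_c$ is close to $[k(c)]$ on average over $c$.

Put $z=b/\sqrt2$, so that $e^{-2Tz^2}\le\alpha/(nh_n)$. If $\bar X_i\ge c+z$, Hoeffding's inequality for the binomial law gives $P_i(c)\le\alpha/(nh_n)$, so $i\in R_c$. If $\bar X_i\le c-z$, it gives $P_i(c)\ge1-\alpha/(nh_n)>\alpha/h_n$, so $i\notin R_c$; here we used $h_n\ge1+1/n$.

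Let $u=|p_i-c|/z$. Since $2Tz^2/v=\log(nh_n/\alpha)>1$, Condition \ref{con:conc} yields
\begin{align}\label{eq:mis}
\Pro\big(i\in R_c\,\triangle\,[k(c)]\big)\le\exp\{-(u-1)_+^2\}\le\exp\left(1-\frac{|p_i-c|}b\right).
\end{align}
The last step uses $(u-1)_+^2\ge(u-5/4)_+\ge4u/5-1\ge u/\sqrt2-1$. A strong edge has $p_i-c\ge(\pi_1-\pi)/2$, so \eqref{eq:mis} proves the power bound.

Let $\Lambda$ be the distribution function with density $e^{-|x|}/2$, and define
\begin{align*}
y(c)=\sum_{i=1}^ne^{-|p_i-c|/b},\qquad N(c)=\sum_{i=1}^n\Lambda\left(\frac{p_i-c}b\right).
\end{align*}
Then $y=-2bN'$ and $N\vee1\le(k\vee1)+y/2$. By \eqref{eq:mis}, the function $f(c)=\E[d_\sJ(R_c,[k(c)])]$ satisfies $f\le\min\{1,ey/(k\vee1)\}$. Hence $f\cdot(N\vee1)\le(e+1/2)y$, and
\begin{align}\label{eq:avg}
\int_\pi^{(\pi+\pi_1)/2}f(c)\,dc\le(2e+1)b\int_0^n\frac{dx}{x\vee1}=(2e+1)b(1+\log n).
\end{align}
Since $2(2e+1)<13$, the average of $f$ over this interval is at most $\delta$.

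We now bound the overlap. For $A\subseteq[n]$, define a unit vector $q_A\in\mathbb R^{\{0,\dots,n\}}$ as follows. If $A\ne\emptyset$, it is the indicator of $A$ divided by $\sqrt{|A|}$. If $A=\emptyset$, it is the indicator of $\{0\}$. Then $\sS(A,B)=(q_A^\top q_B)^2$ for all $A,B$. Given the seed, $R$ and $R'$ are i.i.d., so
\begin{align*}
\E[\sS(R,R')\mid\sigma=j]=\|Q_j\|_F^2,\qquad Q_j=\E[q_Rq_R^\top\mid\sigma=j],
\end{align*}
where $\|\cdot\|_F$ is the Frobenius norm.

Let $[c_{j-1},c_j]$ be the $j$th interval, and let $\delta_j$ be the average of $f$ over it. Let $W_j$ be the matrix of Lemma \ref{lem:weight} below for $k_-=k(c_j)$ and $k_+=k(c_{j-1})$. The function $\psi(x)=x\log(e/x)$, with $\psi(0)=0$, is increasing and concave on $[0,1]$, and $\psi(1)=1$. The Cauchy--Schwarz inequality, Lemma \ref{lem:weight} and Jensen's inequality give
\begin{align*}
\|Q_j\|_F\|W_j\|_F\ge\E[q_R^\top W_jq_R\mid\sigma=j]\ge1-\psi(\delta_j).
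\end{align*}
Sum over $j$ and apply the same two inequalities again to obtain
\begin{align*}
\Big(\sum_{j=1}^m\|Q_j\|_F^2\Big)\Big(\sum_{j=1}^m\|W_j\|_F^2\Big)\ge m^2\{1-\psi(\delta)\}^2.
\end{align*}
The first factor is $m\Rep$. The second is $m+\Omega(k(c_m),k(c_0))$, which is at most $m+\Omega(r,s)$ because $k(c_m)\ge r$ and $k(c_0)\le s$. The result follows.
\end{proof}

On nonempty nested sets, $\sS([k],[l])=e^{-|\log k-\log l|}$. The matrix in the next lemma comes from the weighting of a finite subset of the line in the theory of magnitude \citep{Lei13}. We need a bound for sets outside the chain as well, so we give a direct proof.

\begin{lem}\label{lem:weight}
For $0\le k_-\le k_+\le n$, there is a symmetric matrix $W$ with $\|W\|_F^2=1+\Omega(k_-,k_+)$ such that
\begin{align*}
q_A^\top Wq_A\ge1-\psi\big(d_\sJ(A,[k])\big)\quad\text{for all }A\subseteq[n]\text{ and }k_-\le k\le k_+.
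\end{align*}
\end{lem}

\begin{proof}
Define a nonincreasing sequence by
\begin{align*}
w_i=\begin{cases}1/k_-&\text{if }1\le i\le k_-,\\ 1/(2i-1)&\text{if }k_-<i\le k_+,\\ 0&\text{if }i>k_+.\end{cases}
\end{align*}
For $i,j\ge1$, set $W_{ij}=w_{i\vee j}$ and $W_{0i}=W_{i0}=0$. Set $W_{00}=\I\{k_-=0\}$. Then
\begin{align*}
\|W\|_F^2=W_{00}+\sum_i(2i-1)w_i^2=1+\Omega(k_-,k_+).
\end{align*}

Let $I=|A\cap[k]|$ and $D=|A\,\triangle\,[k]|$. If $I=D=0$, then $A=\emptyset$ and $k_-=0$, so both sides of the claim equal one. If $I=0<D$, the right side is zero and the left side is nonnegative.

Suppose that $I\ge1$, and put $d=k-I\le D$. The $l$th smallest element of $A\cap[k]$ is at most $l+d$. Therefore
\begin{align*}
|A|\,q_A^\top Wq_A\ge\sum_{l=1}^I(2l-1)w_{l+d}=\sum_{i=1}^k\left(1-\frac{2d}{2i-1}\right)_+(2i-1)w_i.
\end{align*}
The first factor in the last sum is nondecreasing in $i$. Also, $\sum_{i\le l}(2i-1)w_i\le l$ for all $l\le k$, with equality at $l=k$. By summation by parts, replacing each $(2i-1)w_i$ by one does not increase the sum. Hence
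\begin{align*}
|A|\,q_A^\top Wq_A\ge\sum_{l=1}^I\frac{l-1/2}{l-1/2+d}\ge\sum_{l=1}^I\frac{l-1/2}{l-1/2+D}\ge\int_0^I\frac{x\,dx}{x+D}=I-D\log\frac{I+D}D,
\end{align*}
where the last inequality uses concavity, and the logarithmic term is zero if $D=0$. Since $|A|\le I+D$ and $d_\sJ(A,[k])=D/(I+D)$, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

\begin{proof}
With $v=1$, the assumption gives $b\to0$ and $\delta\to0$, and eventually $\pi_1^T\le\alpha/(nh_n)$. By Theorems \ref{thm:fdr} and \ref{thm:attain}, Procedure \ref{proc:main} eventually meets all the requirements. It has $\Rep\ge\{1-o(1)\}/(1+\Omega)$ uniformly over $\cM(r,s)$. Theorem \ref{thm:limit} gives $V_\sS\le1/(1+\Omega)$, which proves the first claim. It also gives
\begin{align*}
V_\sS\le V_\sJ\le V_\sB\le\frac2{1+h_s-h_r}.
\end{align*}
Both $2\Omega$ and $h_s-h_r$ equal $\log\{s/(r\vee1)\}+O(1)$, which proves the second claim.
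\end{proof}

\subsection{Proof of Proposition \ref{prop:bh}}

\begin{proof}
Let $a=\alpha$ for the BH and $a=\alpha/h_n$ for the BY. Fix $g\in(\gamma,1)$ and $\kappa\in(\sqrt g,1)$, and put $N=\lceil n^g\rceil$. Let $\bar\Phi$ be the standard normal survival function. Define $z_1,\dots,z_N$ and $\mu$ by
\begin{align*}
\bar\Phi(z_k)=ak/n,\qquad N\bar\Phi(z_1-\mu)=\log n.
\end{align*}
After division by $\sqrt{2\log n}$, the numbers $z_1$, $z_N$ and $\mu$ tend to $1$, $\sqrt{1-g}$ and $1-\sqrt g$. Hence $z_N-\mu\to\infty$ and $1-\mu/z_1\to\sqrt g$.

The hazard $H=-(\log\bar\Phi)'$ satisfies $H(z)\sim z$ as $z\to\infty$. For large $n$, we therefore have $H(z-\mu)\le\kappa H(z)$ on $[z_N,z_1]$. Integrating from $z_k$ to $z_1$ gives $N\bar\Phi(z_k-\mu)\le k^\kappa\log n$ for $k\in[N]$.

Fix such an $n$. Take independent edges with $p_i=\pi+\mu\sqrt{\pi(1-\pi)/T}$ for $i\le N$, and $p_i=0$ otherwise. Then $R\subseteq[N]$, so $\FDR=0$. By the central limit theorem,
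\begin{align*}
\nu_k:=N\Pro\big(P_1(\pi)\le ak/n\big)\to N\bar\Phi(z_k-\mu)\quad\text{as }T\to\infty.
\end{align*}
Thus, for large $T$, we have $\nu_1\ge(\log n)/2$ and $\nu_k\le2k^\kappa\log n$ for all $k\in[N]$.

The first inequality gives $\Pro(R=\emptyset)\le e^{-\nu_1}\le n^{-1/2}$. The event $|R|=k$ requires $k$ of the $p$-variables to be at most $ak/n$. So the second gives
\begin{align*}
\Pro(|R|=k)\le(e\nu_k/k)^k\le e^{-k}\quad\text{for }k\ge k_0:=(2e^2\log n)^{1/(1-\kappa)}.
\end{align*}
Hence $\E|R|\le k_0+1$. By symmetry, $\Pro(i\in R')\le(k_0+1)/N$ for every $i$. Therefore
\begin{align*}
\Rep^+\le\Pro(R=\emptyset)^2+\sum_ix_i\Pro(i\in R')\le\frac1n+\frac{k_0+1}N,
\end{align*}
which is at most $n^{-\gamma}$ for large $n$.
\end{proof}

\end{document}
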